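# Choosing an extended formulation for lift-and-project cuts

Claude

*Autonomous unpublished manuscript*

## A logarithmic approximation for convex quadratic objectives and nearly matching hardness

**Abstract** Rank one lift-and-project cuts for a convex mixed-integer nonlinear program can become much stronger when the objective is first rewritten with auxiliary continuous variables. We study how to choose this reformulation. For a convex quadratic objective, a rational polytope and a given list of $m$ split disjunctions, we construct in polynomial time a formulation with $m$ auxiliary variables. Up to an arbitrarily small additive error, its rank one closure closes at least a fraction $1/(20+6\ln m)$ of the gap closed by the best convex extended formulation of the objective, of any size. This is nearly optimal. No constant factor is achievable unless P = NP, and under the exponential time hypothesis the factor must be $\Omega(\ln m/\ln\ln m)$. If the objective may contain fourth powers of linear forms, even a factor $2^{(\ln m)^{1-\delta}}$ is out of reach unless NP has quasi-polynomial algorithms. We also show that the best bound obtainable by writing a quadratic as a sum of squares is the value of a semidefinite program. The Cholesky factorization can lose a factor $m$ against this bound, which in turn can lose a factor $m/16$ against the best formulation.

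**Keywords** Lift-and-project cuts · Extended formulations · Mixed-integer nonlinear programming · Hardness of approximation

**Mathematics Subject Classification** 90C11 · 90C22 · 90C57 · 68Q17

## 1 Introduction

This paper asks how a convex mixed-integer nonlinear program (MINLP) should be written down before cuts are generated for it. We consider

$$
z_{\rm MINLP}=\min\{f(x)\mid x\in R,\ x_I\in\mathbb Z^{|I|}\}, \tag{MINLP}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $R$ is compact and convex. We assume that the problem is feasible, and let $z_R=\min_{x\in R}f(x)$ be the value of its continuous relaxation.

Lift-and-project cuts were introduced for linear problems by Balas et al. [3] and extended to convex ones by Stubbs and Mehrotra [25]. Kılınç, Linderoth and Luedtke [17] gave a practical separation procedure and used it to estimate the strength of the rank one closure. They found that this strength depends heavily on the formulation. On 55 instances with separable structure, giving each nonlinear term its own variable raised the average gap closed within their time limit from 23.3% to 81.0%. On portfolio instances, which they made separable by a Cholesky factorization of the quadratic objective, it rose from 0.0% to 97.5%.

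These reformulations leave $z_R$ unchanged, and they are only a few among infinitely many. A quadratic has many factorizations, it can be split into nonquadratic pieces, and its epigraph has lifts that come from no decomposition. How much can reformulation add to the cuts, and can a nearly best reformulation be found efficiently?

Separable extended formulations were first used to improve polyhedral outer approximations [13,26,27]. Conic mixed-integer rounding cuts [2] are also derived in an extended space, and Modaresi et al. [18] showed that families of them can be stronger than split cuts in the original space. Bodur et al. [6] proved that every mixed 0–1 linear set has an extended formulation whose elementary closure is integral. Their construction lifts the whole relaxation and needs an inner description of it. In other work, semidefinite programming selects the best member of a fixed family of reformulations, such as diagonal perturbations or perspective reformulations [5,10]. To our knowledge, no efficient method has been shown to compete with all reformulations of the objective.

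We fix a list of $m\ge2$ split disjunctions. The main case is a problem with $m$ binary variables and the disjunctions $x_i\le0\vee x_i\ge1$. For a convex extended formulation $F$ of the epigraph of $f$, let $z(F)$ be the bound given by all rank one cuts from the listed disjunctions. Let $z^\star$ be the supremum of $z(F)$ over all such $F$. The set $F$ may depend on the whole instance and may have any size. It must represent $f$ on all of $\mathbb R^n$, and the constraints $x\in R$ are left as they are.

Our main result (Theorem 3) concerns a convex quadratic $f$ and a rational polytope $R$. In time polynomial in the input size and $\log(1/\varepsilon)$, we find a formulation $F$ such that

$$
z^\star-z_R\le(20+6\ln m)\,\bigl(z(F)-z_R\bigr)+\varepsilon .
$$

The formulation adds $m$ variables and $2m+1$ linear inequalities, and the guarantee uses only cuts derived from linear constraints.

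We complement this with a lower bound (Theorem 4) that applies to every polynomial-time method of bounding $z_{\rm MINLP}$, whether or not it uses cuts. Under the exponential time hypothesis, our factor is optimal up to $O(\ln\ln m)$. The restriction to quadratics also matters. For sums of squares and fourth powers of linear forms, no polylogarithmic factor is possible unless NP has quasi-polynomial algorithms.

Two structural results accompany these theorems. For every convex $f$, the value $z^\star$ is approached by formulations that add a single separable inequality with one term per disjunction (Theorem 1). In this sense separability accounts for everything that reformulating the objective can contribute to rank one cuts. For quadratic $f$, we determine the exact reach of the factorization approach of [17] (Theorem 2).

Section 2 fixes the setting, and Sect. 3 characterizes $z^\star$. Section 4 analyzes factorizations and shows how they can fail. The polynomial-time construction is in Sect. 5 and the hardness results are in Sect. 6. Section 7 concludes.

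*Notation* We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $A^+$ for the pseudoinverse, and $a_+=\max\{a,0\}$. The vector of ones is $e$, and $e_i$ is a coordinate vector. Minima and suprema are exchanged by Sion's minimax theorem [24].

## 2 Background

### 2.1 Closures of extended formulations

For $i=1,\dots,m$, let $(\pi^i,\pi_0^i)$ be integral with $\pi^i$ supported on $I$, and set

$$
R_i^0=\{x\in R\mid\pi^ix\le\pi_0^i\},\qquad R_i^1=\{x\in R\mid\pi^ix\ge\pi_0^i+1\}.
$$

An *extended formulation of $f$* is a convex set $F\subseteq\mathbb R^n\times\mathbb R\times\mathbb R^k$, for any $k$, whose projection onto the first two factors is $\{(x,t)\mid t\ge f(x)\}$. Its rank one closure is

$$
\mathcal C(F)=\bigcap_{i=1}^m\overline{\operatorname{conv}}\,\{(x,t,y)\in F\mid x\in R_i^0\cup R_i^1\}.
$$

We put $z(F)=\inf\{t\mid(x,t,y)\in\mathcal C(F)\}$ and $z^\star=\sup_Fz(F)$. Then $z_R\le z(F)\le z^\star\le z_{\rm MINLP}$.

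### 2.2 Splittings

For a convex set $S$, let $\mathcal K(S)=\{(\lambda,\lambda x)\mid\lambda\ge0,\ x\in S\}\cup\{0\}$. A *splitting* is a triple $d=(x,p,U)$, with $U=[u_1\cdots u_m]\in\mathbb R^{n\times m}$, such that for each $i$

$$
(p_i,u_i)\in\mathcal K(R_i^1),\qquad(1-p_i,\,x-u_i)\in\mathcal K(R_i^0). \tag{1}
$$

These are the usual lift-and-project constraints [3,25]. The set $\mathcal D$ of splittings is nonempty, compact and convex. If $R$ is a polytope, then $\mathcal D$ is a polytope with a description of polynomial size.

For any triple $(x,p,U)$ with $p\in[0,1]^m$, write

$$
\sigma_i=\sqrt{p_i(1-p_i)},\qquad W=[w_1\cdots w_m]=U-xp^T .
$$

Call $i$ *fractional* if $\sigma_i>0$. For a splitting and a fractional $i$, the points $x^{i1}=u_i/p_i$ and $x^{i0}=(x-u_i)/(1-p_i)$ are the *friends* of $x$, in the terminology of [8]. They satisfy $w_i=\sigma_i^2(x^{i1}-x^{i0})$. For the other indices of a splitting, $w_i=0$.

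Given a convex $h:\mathbb R^n\to\mathbb R$, let $h^{[i]}(d)=(1-p_i)h(x^{i0})+p_ih(x^{i1})$ if $i$ is fractional, and $h^{[i]}(d)=h(x)$ otherwise. This is a sum of perspective functions, so it is convex. It is continuous because $h$ is continuous and bounded on $R$.

**Lemma 1** *Let $h_1,\dots,h_m$ be convex, and let $s_1,\dots,s_m$ be linear functions with $s_i(x,t,y)\ge h_i(x)$ on $F$. For each $(x,t,y)\in\mathcal C(F)$ there is a splitting $d=(x,p,U)$ with $s_i(x,t,y)\ge h_i^{[i]}(d)$ for all $i$.*

*Proof* Fix $i$. Consider the pairs $(x,s)$ for which some $(p_i,u_i)$ satisfies (1) and $s\ge h_i^{[i]}$. They form a convex set, which is closed by compactness and continuity. It contains $(x,s_i(x,t,y))$ whenever $(x,t,y)\in F$ and $x\in R_i^0\cup R_i^1$, and hence whenever $(x,t,y)\in\mathcal C(F)$. Given $x$, the pairs $(p_i,u_i)$ can be chosen separately for each $i$. □

## 3 The best possible extended formulation

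### 3.1 One term per disjunction is enough

Let $\ell_0,\dots,\ell_m$ be affine functions such that

$$
\ell_0(x)+\sum_{i=1}^m\ell_i(x)_+\le f(x)\qquad\forall x\in\mathbb R^n. \tag{2}
$$

They define the *hinge formulation*

$$
F_\ell=\Bigl\{(x,t,y)\Bigm| t\ge f(x),\ \ t\ge\ell_0(x)+\sum_iy_i,\ \ y_i\ge0,\ \ y_i\ge\ell_i(x)\ \ \forall i\Bigr\}.
$$

Writing $\ell_i(x)=a_i^Tx+b_i$, we identify $(\ell_0,\dots,\ell_m)$ with the affine function

$$
\ell(x,p,U)=\ell_0(x)+\sum_i(a_i^Tu_i+b_ip_i).
$$

Condition (2) says that $\ell(x,\xi,x\xi^T)\le f(x)$ for all $x\in\mathbb R^n$ and $\xi\in\{0,1\}^m$. Lemma 1 with $h_i=(\ell_i)_+$ and $s_i=y_i$ gives

$$
z(F_\ell)\ge\min_{d\in\mathcal D}\ell(d). \tag{3}
$$

The constraint $t\ge f(x)$ is not used in deriving (3).

Upper bounds come from random variables. A *coupling* of a triple $d=(x,p,U)$ is a finitely supported random pair $(\mathbf x,\xi)\in\mathbb R^n\times\{0,1\}^m$ with

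$$
\mathbb E\,\mathbf x=x,\qquad\mathbb E\,\xi=p,\qquad\mathbb E\,\mathbf x\xi^T=U .
$$

Let $V(d)$ be the infimum of $\mathbb Ef(\mathbf x)$ over all couplings, or $+\infty$ if there is none.

A coupling for some of the indices can be extended to a further fractional index $i$. Draw $\xi_i$ independently with mean $p_i$, and add $w_i(\xi_i-p_i)/\sigma_i^2$ to $\mathbf x$. We call this an *independent extension*. A nonfractional index of a splitting is handled by setting $\xi_i=p_i$.

**Theorem 1** *For every convex $f:\mathbb R^n\to\mathbb R$,*

$$
z^\star=\min_{d\in\mathcal D}V(d)=\sup\{z(F_\ell)\mid\ell\text{ satisfies (2)}\}.
$$

*Proof* Let $F$ be any extended formulation, and let $(\mathbf x,\xi)$ be a coupling of $d\in\mathcal D$. For each value of $\mathbf x$, choose $\mathbf y$ so that $\mathbf q=(\mathbf x,f(\mathbf x),\mathbf y)\in F$. Whenever the event $\xi_i=a$ has positive probability, $\mathbb E[\mathbf q\mid\xi_i=a]$ lies in $F$ by convexity, and its $x$-part lies in $R_i^a$ by (1). Thus $\mathbb E\,\mathbf q\in\mathcal C(F)$ and $z(F)\le\mathbb Ef(\mathbf x)$. This proves $z^\star\le\inf_{\mathcal D}V$.

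The function $V$ is convex because couplings can be mixed, and $V(d)\ge f(x)$ by Jensen's inequality. We claim that $V$, as a function on all triples, is finite and lower semicontinuous at each $d\in\mathcal D$.

Let $S$ be the set of fractional indices of $d$, and define $V_S$ like $V$ using only the indices in $S$. Then $V\ge V_S$ everywhere, with equality at $d$. Independent extensions show that the convex function $V_S$ is finite in a neighborhood of $d$. It is therefore continuous at $d$, and the claim follows.

Consequently $V$ attains its minimum on $\mathcal D$, and on $\mathcal D$ it equals the supremum of its affine minorants $\ell$ [22, Theorem 12.1]. Each such $\ell$ satisfies (2), since $V(x,\xi,x\xi^T)\le f(x)$. By the minimax theorem and (3),

$$
\min_{\mathcal D}V=\sup_{\ell\le V}\min_{\mathcal D}\ell\le\sup_\ell z(F_\ell)\le z^\star.\qquad\square
$$

The first half of the proof has the same mechanism as the construction in [6]. The duality between couplings and inequalities (2) parallels that between local hidden state models and steering witnesses in Jenčová [15].

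### 3.2 Quadratic objectives and binary covariance matrices

From here through Sect. 5, let $f(x)=x^TQx+c^Tx$ with $Q\succeq0$. Couplings can then be built from covariance matrices alone.

**Lemma 2** *Let $d=(x,p,U)$ and $K>0$. Suppose that*

$$
\begin{pmatrix}C&W^T\\W&\Sigma\end{pmatrix}\succeq0, \tag{4}
$$

*and that some random $\xi\in\{0,1\}^m$ has mean $p$ and $\operatorname{Cov}(\xi)\succeq C/K$. Then $d$ has a coupling with $\mathbb Ef(\mathbf x)\le f(x)+K\langle Q,\Sigma\rangle$.*

*Proof* Let $C'=\operatorname{Cov}(\xi)$. Condition (4) remains true with $(C',K\Sigma)$ in place of $(C,\Sigma)$. By the Schur complement criterion, $WC'^+C'=W$ and $WC'^+W^T\preceq K\Sigma$. Take $\mathbf x=x+WC'^+(\xi-p)$. □

We therefore need binary vectors with exactly prescribed means and large covariance. When all means are $1/2$, the next lemma is the $\pi/2$ theorem of Rietz [21] and Nesterov [19]. For other means we threshold a Student vector with two degrees of freedom. This is the distribution whose expected excess function is Scarf's mean–variance bound [23].

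**Lemma 3** *Let $p\in(0,1)^m$, let $C\succeq0$ have diagonal entries $\sigma_i^2$, and let $\rho=\max_i\sigma_i^2/\min_i\sigma_i^2$. Some random $\xi\in\{0,1\}^m$ has mean $p$ and $\operatorname{Cov}(\xi)\succeq C/K$, where $K=6+\ln\rho$. If $p=e/2$, one may take $K=\pi/2$.*

*Proof* Write $C_{ij}=\sigma_i\sigma_jv_i^Tv_j$ with unit vectors $v_i$. Let $g$ be a standard Gaussian vector, and let $\tau$ be an independent exponential variable of mean one. Set

$$
\theta_i=\frac{1-2p_i}{2\sigma_i},\qquad\lambda_i=1+\theta_i^2=\frac1{4\sigma_i^2},\qquad\xi_i'=\mathbf 1\{v_i^Tg>\theta_i\sqrt{2\tau}\}.
$$

The function $\theta\mapsto\mathbb P(v_i^Tg>\theta\sqrt{2\tau})$ equals $1/2$ at zero and has derivative

$$
-\pi^{-1/2}\int_0^\infty\tau^{1/2}e^{-(1+\theta^2)\tau}d\tau=-\tfrac12(1+\theta^2)^{-3/2}.
$$

It therefore equals $\frac12(1-\theta/\sqrt{1+\theta^2})$, which gives $\mathbb E\xi_i'=p_i$. For a bounded function $s\ge0$, integrating first over $g$ gives

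$$
\mathbb E[\xi_i'\,s(\tau)\,g]=\kappa_iv_i,\qquad\kappa_i=\frac1{\sqrt{2\pi}}\int_0^\infty s(\tau)e^{-\lambda_i\tau}d\tau .
$$

We choose $s$ so that $\kappa_i\ge\sigma_i$ for all $i$ and $\mathbb Es(\tau)^2\le K$. If $p=e/2$, the constant $\sqrt{\pi/2}$ works. In general, let $a=1/\max_i\lambda_i$ and $b=1/\min_i\lambda_i$, so that $b/a=\rho$. Take $s=\frac65s_0$, where

$$
s_0(\tau)=\begin{cases}2/\sqrt a&\tau\le a,\\(2\tau)^{-1/2}&a<\tau\le b,\\0&\tau>b.\end{cases}
$$

Then $\mathbb Es^2\le\frac{36}{25}(4+\frac12\ln\rho)\le6+\ln\rho$.

To bound $\kappa_i$, put $\mu=\lambda_ia\le1$, $I_1=\int_0^1e^{-\mu y}dy$ and $I_2=\int_0^1e^{-\mu y^2}dy$. We have $I_1\ge\frac12$ and $I_2-I_1\le\int_0^1(y-y^2)dy=\frac16$, so $I_2\le\sqrt2I_1$. Hence

$$
\int_0^as_0(\tau)e^{-\lambda_i\tau}d\tau=2\sqrt a\,I_1\ge\sqrt{2a}\,I_2=\int_0^a(2\tau)^{-1/2}e^{-\lambda_i\tau}d\tau .
$$

Since $\lambda_ib\ge1$ and $\operatorname{erf}(1)>5/6$, it follows that

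$$
\kappa_i\ge\frac65\cdot\frac1{2\sqrt\pi}\int_0^b\tau^{-1/2}e^{-\lambda_i\tau}d\tau=\frac65\,\sigma_i\operatorname{erf}\bigl(\sqrt{\lambda_ib}\bigr)\ge\sigma_i .
$$

Using independent coins, let $\xi_i=\xi_i'$ with probability $\sigma_i/\kappa_i$, and otherwise let $\xi_i$ be a fresh Bernoulli variable of mean $p_i$. Then $\mathbb E\xi=p$ and $\mathbb E[(\xi_i-p_i)s(\tau)g]=\sigma_iv_i$. For $\alpha\in\mathbb R^m$ and $v=\sum_i\alpha_i\sigma_iv_i$, the Cauchy–Schwarz inequality gives

$$
\|v\|^4=\bigl(\mathbb E[\alpha^T(\xi-p)\,s(\tau)\,v^Tg]\bigr)^2\le\alpha^T\operatorname{Cov}(\xi)\alpha\cdot K\|v\|^2 .
$$

As $\|v\|^2=\alpha^TC\alpha$, the lemma follows. □

## 4 A simple strategy: factoring the objective

A factorization $Q=LL^T$, with any number of columns $l_k$, gives the formulation

$$
F_L=\Bigl\{(x,t,y)\Bigm| t\ge c^Tx+\sum_ky_k,\ \ y_k\ge(l_k^Tx)^2\ \ \forall k\Bigr\}.
$$

The reformulation in [17] takes $L$ to be the Cholesky factor. To find the best $L$, define $\Phi_i(d)=xx^T+w_iw_i^T/\sigma_i^2$ for fractional $i$, and $\Phi_i(d)=xx^T$ otherwise. For $h(x)=x^THx$ with $H\succeq0$, we have $h^{[i]}(d)=\langle H,\Phi_i(d)\rangle$. Consider

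$$
z_{\rm SDP}=\inf\{c^Tx+\langle Q,X\rangle\mid d\in\mathcal D,\ X\succeq\Phi_i(d)\ \ \forall i\}. \tag{5}
$$

When $R$ is a polytope this is a semidefinite program, because $X\succeq\Phi_i(d)$ is equivalent to

$$
\begin{pmatrix}1&p_i&x^T\\p_i&p_i&u_i^T\\x&u_i&X\end{pmatrix}\succeq0 .
$$

**Theorem 2** *Let $f$ be a convex quadratic.*

(a) *The maximum of $z(F_L)$ over all factorizations $Q=LL^T$ is attained and equals $z_{\rm SDP}$.*

(b) *Let $(d,X)$ be feasible for (5) with value $z$. Let $\rho$ be the ratio of the largest to the smallest $\sigma_i^2$ over its fractional indices, with $\rho=1$ if there are none. Then $z^\star-z_R\le(6+\ln\rho)(z-z_R)$. If $p$ is half-integral, the factor can be replaced by $\pi/2$.*

*Proof* (a) Given $L$ and a feasible $(d,X)$, set $y_k=l_k^TXl_k$ and $t=c^Tx+\langle Q,X\rangle$. Then $(x,t,y)\in F_L$. For fractional $i$, lift each friend $x^{ia}$ by

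$$
y_k^a=(l_k^Tx^{ia})^2+l_k^T(X-\Phi_i(d))l_k,\qquad t^a=c^Tx^{ia}+\sum_ky_k^a .
$$

The two lifted points lie in $F_L$, and their average with weights $1-p_i$ and $p_i$ is $(x,t,y)$. For the other indices, $x\in R_i^0\cup R_i^1$. Thus $z(F_L)\le z_{\rm SDP}$.

For fixed $d$, the problem in $X$ is strictly feasible and bounded below. By semidefinite duality,

$$
z_{\rm SDP}=\min_{d\in\mathcal D}\ \max\Bigl\{c^Tx+\sum_i\langle Q_i,\Phi_i(d)\rangle\Bigm|Q_i\succeq0,\ \sum_iQ_i=Q\Bigr\}.
$$

Both sets are compact and convex, and the function is continuous, convex in $d$ and affine in $(Q_i)$. So there is one decomposition $(Q_i)$ for which the function is at least $z_{\rm SDP}$ on all of $\mathcal D$. Factor $Q_i=L_iL_i^T$ and let $L=[L_1\cdots L_m]$. Apply Lemma 1 with $h_i(x)=x^TQ_ix$, taking $s_i$ to be the sum of the $y_k$ over the columns of $L_i$. This gives $z(F_L)\ge z_{\rm SDP}$.

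(b) Let $\Sigma=X-xx^T$. The constraints of (5) imply that $w_i$ is in the range of $\Sigma$ and that $w_i^T\Sigma^+w_i\le\sigma_i^2$. Raising the diagonal entries of $W^T\Sigma^+W$ to $\sigma_i^2$ therefore gives a matrix $C$ satisfying (4). Apply Lemma 3 to the fractional indices, and then Lemma 2 and Theorem 1. Since $f(x)\ge z_R$ and $K\ge1$,

$$
z^\star-z_R\le f(x)-z_R+K\langle Q,\Sigma\rangle\le K(z-z_R).\qquad\square
$$

For instance, suppose (5) has an optimal solution whose fractional weights lie in $[10^{-4},1-10^{-4}]$. Then no formulation closes more than 14 times the gap closed by the best factorization.

The next two examples show that the choice of factorization matters, and that the term $\ln\rho$ cannot be dropped. In both, the disjunctions are those on the binary variables $\chi$.

*Example 1* Let $m$ be a power of 4, and let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Consider

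$$
\min\{\|x\|_2^2\mid Hx=2\chi-e,\ \chi\in\{0,1\}^m\}.
$$

Here $z_R=0$ and $z_{\rm MINLP}=m$. The Cholesky formulation has $y_k\ge x_k^2$. The point $x=0$, $\chi=e/2$, $y=e/m$, $t=1$ lies in its closure, as the friends $x=\pm H^Te_i$ show. In the factorization $y_i\ge(Hx)_i^2$, the cuts $y_i\ge1$ close the entire gap. Thus the Cholesky factorization loses a factor of at least $m$.

*Example 2* Let $m=2r$ and $M=2^{3r+2}$. Minimize $x^2$ over a scalar $x\in[-2^r,2^r]$ and binary variables $\chi_{ks}$, subject to

$$
sx\le-2^{-k}+M\chi_{ks},\qquad sx\ge2^k-M(1-\chi_{ks})\qquad(k=1,\dots,r,\ \ s=\pm1).
$$

The problem is feasible with $x=2^r$. When $\chi_{ks}=1/(1+4^k)$, the two constraints indexed by $(k,s)$ hold for every $x\in[-2^r,2^r]$. In particular $z_R=0$.

Take $x=0$ and these values of $\chi$. For the disjunction on $\chi_{ks}$, use the friends $(x,\chi_{ks})=(s2^k,1)$ and $(-s2^{-k},0)$, leaving the other coordinates unchanged. The weighted mean of $x^2$ over these friends is 1. A factorization can only write $x^2$ as a sum of multiples of itself, so $z(F_L)\le1$ for every $L$.

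Now take $\ell_0=0$ and $\ell_{ks}(x)=2^{k-2}(sx-2^{k-1})$. Condition (2) holds because

$$
\sum_{k,s}\ell_{ks}(x)_+\le|x|\sum_{k:\,2^{k-1}<|x|}2^{k-2}\le x^2 .
$$

The cut $y_{ks}\ge2^{k-4}(sx+2^{-k})$ is valid for both values of $\chi_{ks}$. Adding all these cuts gives $z(F_\ell)\ge m/16$. Thus even the best factorization loses a factor of at least $m/16$.

## 5 A polynomial-time strategy within a logarithmic factor of the best formulation

In Example 2, problem (5) behaves as if events of very different probabilities could be perfectly correlated. The McCormick inequalities exclude this. Let $\mathcal B$ be the set of pairs $(p,Y)$ such that

$$
\hat Y=\begin{pmatrix}1&p^T\\p&Y\end{pmatrix}\succeq0,\qquad Y_{ii}=p_i,\qquad\max\{0,p_i+p_j-1\}\le Y_{ij}\le\min\{p_i,p_j\}.
$$

This compact convex set contains $(\xi,\xi\xi^T)$ for all $\xi\in\{0,1\}^m$. On $\mathcal B$, the dependence on $\rho$ in Lemma 3 can be removed. Constraints of a similar kind, together with grouping by scale, were used for ratio problems in [4].

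**Lemma 4** *Let $(p,Y)\in\mathcal B$, $C=Y-pp^T$ and $D=\operatorname{Diag}(\sigma_1^2,\dots,\sigma_m^2)$. Some random $\xi\in\{0,1\}^m$ has mean $p$ and*

$$
C+D\preceq(20+6\ln m)\operatorname{Cov}(\xi).
$$

*Proof* Nonfractional indices give zero rows of $C$ and $D$, and we set $\xi_i=p_i$ for them. We have

$$
C_{ij}=(1-p_j)Y_{ij}-p_j(p_i-Y_{ij}),\qquad0\le Y_{ij}\le p_j,\qquad0\le p_i-Y_{ij}\le1-p_j,
$$

so $|C_{ij}|\le\sigma_j^2$.

Partition the fractional indices into the bands $S_k=\{i\mid m^{-k-1}<\sigma_i\le m^{-k}\}$, $k\ge0$. Let $\bar C$ be the corresponding block diagonal part of $C$. For $\alpha\in\mathbb R^m$, let $\alpha_k$ be the part of $\alpha$ supported on $S_k$. Since $C\succeq0$, adjacent bands satisfy

$$
2\alpha_k^TC\alpha_{k+1}\le\alpha_k^TC\alpha_k+\alpha_{k+1}^TC\alpha_{k+1}.
$$

If $i\in S_k$ and $j\in S_l$ with $l\ge k+2$, then $|C_{ij}|\le\sigma_j^2\le\sigma_i\sigma_j/m$. By the Cauchy–Schwarz inequality, all entries between nonadjacent bands together contribute at most $\alpha^TD\alpha$ to $\alpha^TC\alpha$. Hence $C\preceq3\bar C+D$.

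Within a band, $\rho\le m^2$. Applying Lemma 3 independently to the bands gives a distribution with mean $p$ and covariance at least $\bar C/K_0$, where $K_0=6+2\ln m$. The product distribution with mean $p$ has covariance $D$. Mix the two with weights proportional to $3K_0$ and $2$. The covariance of the mixture is at least $(3\bar C+2D)/(3K_0+2)$, and $3K_0+2=20+6\ln m$. □

We now describe the formulations over which we optimize. Let $\eta>0$, $J=\operatorname{Diag}(0,1,\dots,1)$ and $\hat U=[\,x\ \ U\,]$. For $A\in\mathbb R^{n\times(m+1)}$ and $\beta\in\mathbb R^m$, define

$$
\gamma(A,\beta)=\max_{(p',Y')\in\mathcal B}\bigl\{\langle A^TQA,\hat Y'+\eta J\rangle-\beta^Tp'\bigr\}.
$$

For any number $\gamma\ge\gamma(A,\beta)$, the affine function

$$
\ell(d)=c^Tx+2\langle QA,\hat U\rangle-\beta^Tp-\gamma \tag{6}
$$

satisfies (2). Indeed, for $\xi\in\{0,1\}^m$ and $a=A\binom1\xi$,

$$
\ell(x,\xi,x\xi^T)\le c^Tx+2x^TQa-a^TQa\le f(x).
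$$

In view of (3), we maximize the concave function

$$
\Psi(A,\beta)=\min_{d\in\mathcal D}\bigl\{c^Tx+2\langle QA,\hat U\rangle-\beta^Tp\bigr\}-\gamma(A,\beta).
$$

**Algorithm 1:** Construction of a hinge formulation.

1. Set $K=20+6\ln m$. Find a rational $B\ge1$ with $\|x\|_2\le B$ on $R$. Set $\Delta=4B^2(1+\operatorname{tr}Q)$ and $\eta=\varepsilon/(2m\Delta)$.
2. Set $M_1=B(1+m/\eta)$ and $M_2=(m+1)^2M_1^2(1+\sum_{j,k}|Q_{jk}|)$. Let $\Psi^*$ denote the maximum of $\Psi$ on the box $|A_{jk}|\le M_1$, $|\beta_i|\le M_2$.
3. Find rational $A$, $\beta$ and $\gamma\ge\gamma(A,\beta)$ such that the function (6) has $\min_{\mathcal D}\ell\ge\Psi^*-\varepsilon/(2K)$.
4. Return $F_\ell$ and $z=\min_{\mathcal D}\ell$.

**Theorem 3** *Let $f$ be a rational convex quadratic, let $R$ be a rational polytope given by inequalities, and let $m\ge2$ split disjunctions be given. Assume that (MINLP) is feasible. For rational $\varepsilon>0$, Algorithm 1 runs in time polynomial in the encoding length of these data and $\varepsilon$. It returns a hinge formulation $F_\ell$ and a number $z\le z(F_\ell)$ such that every extended formulation $F$ of $f$ satisfies*

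$$
z(F)-z_R\le(20+6\ln m)(z-z_R)+\varepsilon .
$$

*Proof* The numbers $B,\eta,M_1,M_2$ have polynomial encoding length. Regarded as a set of symmetric matrices $Y$, the set $\mathcal B$ lies in the unit cube and has a polynomial-time membership test. It contains the full-dimensional simplex with vertices $\xi\xi^T$, where $\xi$ is binary and $e^T\xi\le2$. Hence $\gamma(A,\beta)$ and $\Psi(A,\beta)$ can be evaluated to any precision in polynomial time. Step 3 is then the approximate maximization over a box of a concave function given by an evaluation oracle. Both steps are instances of the ellipsoid method [11, Sect. 4.3]. By (3), $z\le z(F_\ell)$.

It remains to bound $z^\star$ in terms of $\Psi^*$. By the minimax theorem, there are $d=(x,p,U)\in\mathcal D$ and $(p',Y')\in\mathcal B$ such that every $A$ in the box satisfies

$$
\Psi^*\ge c^Tx+2\langle QA,\hat U\rangle-\langle A^TQA,\hat Y'+\eta J\rangle+M_2\|p-p'\|_1. \tag{7}
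$$

We first change $p'$ into $p$, one coordinate at a time. To decrease $p_i'$, take a convex combination of $\hat Y'$ with the matrix obtained by setting row and column $i$ to zero. To increase it, use instead the matrix obtained by copying row and column $0$ into row and column $i$. Both matrices correspond to points of $\mathcal B$. By the McCormick inequalities, no entry changes by more than $|p_i-p_i'|$ in this step.

We end with $(p,Y)\in\mathcal B$ such that all entries of $\hat Y-\hat Y'$ are at most $\|p-p'\|_1$ in absolute value. By the choice of $M_2$, (7) remains true with $\hat Y$ in place of $\hat Y'$ and without its last term.

Let $C=Y-pp^T$, $G=W(C+\eta I)^{-1}$ and $\Sigma=GW^T$. Since $\|w_i\|_2\le B$, we have $\|G\|_2\le\sqrt mB/\eta$. So $A=[\,x-Gp\ \ G\,]$ lies in the box, and substituting it gives

$$
\Psi^*\ge f(x)+2\langle QG,W\rangle-\langle G^TQG,C+\eta I\rangle=f(x)+\langle Q,\Sigma\rangle. \tag{8}
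$$

Condition (4) holds with $C+\eta I$ in place of $C$. Let $S=\{i\mid\sigma_i^2\ge\eta\}$, and take $\xi$ from Lemma 4. On the indices in $S$,

$$
C+\eta I\preceq C+D\preceq K\operatorname{Cov}(\xi).
$$

Lemma 2 gives a coupling for these indices with $\mathbb Ef(\mathbf x)\le f(x)+K\langle Q,\Sigma\rangle$. Extend it independently to each fractional $i\notin S$. Each extension increases $\mathbb Ef(\mathbf x)$ by

$$
w_i^TQw_i/\sigma_i^2=\sigma_i^2(x^{i1}-x^{i0})^TQ(x^{i1}-x^{i0})\le\eta\Delta .
$$

Theorem 1, (8) and $f(x)\ge z_R$ now yield

$$
z^\star-z_R\le f(x)-z_R+K\langle Q,\Sigma\rangle+\frac\varepsilon2\le K(\Psi^*-z_R)+\frac\varepsilon2\le K(z-z_R)+\varepsilon.\qquad\square
$$

## 6 Limits on efficient reformulation

In this section, $R$ is a rational polytope, there are $m$ binary variables, and the disjunctions are the elementary ones. An algorithm *has ratio $\alpha(m)$* if it returns a number $z$ with

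$$
z\le z_{\rm MINLP},\qquad z^\star-z_R\le\alpha(m)(z-z_R)+1 .
$$

It need not produce a formulation. For convex quadratic objectives, Algorithm 1 has ratio $20+6\ln m$.

We use the exponential time hypothesis (ETH) in the form that 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [14].

**Theorem 4** *There is a constant $c>0$ such that the following holds for every $\delta\in(0,1)$. For convex quadratic objectives, no polynomial-time algorithm has*

(a) *a constant ratio, unless* P = NP;

(b) *ratio $(\ln m)^{1-\delta}$, unless* NP *has quasi-polynomial time algorithms;*

(c) *ratio $c\ln m/\ln\ln m$ for all large $m$, unless ETH fails.*

*For objectives that are a linear function plus a nonnegative combination of squares and fourth powers of linear forms, no polynomial-time algorithm has*

(d) *ratio $2^{(\ln m)^{1-\delta}}$, unless* NP *has quasi-polynomial time algorithms.*

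### 6.1 Hiding coordinate vectors in the range of a linear map

We follow the approach of Guruswami et al. [12] and Briët et al. [7], who encode labels as coordinate vectors and test whether a vector has a large coordinate. They work with constant error, whereas we need error $16^{-k}$ at size $\nu^{O(k)}$. We obtain this by taking tensor powers of a single operator. The operator view of projection games is that of Dinur and Steurer [9].

In a *projection game*, a pair of questions $(v,u)$ is drawn from a finite distribution. The left player answers $v$ with a label $a$, and the right player answers $u$ with a label $a'$. They win if $\pi_{vu}(a)=a'$, where the maps $\pi_{vu}$ are given. The value of the game is the largest probability of winning.

The PCP theorem [1] and parallel repetition [20] give the following. For every $\zeta>0$ there are a constant $r_0$ and a polynomial-time reduction from 3SAT to projection games with rational probabilities and at most $r_0$ labels per player. Satisfiable formulas give games of value 1. For unsatisfiable formulas, the $j$-fold repeated game has value at most $\zeta^j$ for every $j$.

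**Lemma 5** *Given a 3SAT formula with $\nu\ge2$ clauses and an integer $k\ge1$, one can construct in time $\nu^{O(k)}$ a weighted Euclidean norm $\|\cdot\|$ on a space $\mathbb R^n$, a finitely supported random index $v$, and matrices $B_v\in\mathbb Q^{r\times n}$ with $r=2^{O(k)}$, such that:*

(i) *if the formula is satisfiable, some $\bar x\in\{0,1\}^n$ has $\|\bar x\|=1$ and $B_v\bar x\in\{e_1,\dots,e_r\}$ for all $v$;*

(ii) *otherwise, $\mathbb E_v\|B_vx\|_\infty\le16^{-k}\|x\|$ for all $x\in\mathbb R^n$.*

*Proof* Take the game above with $\zeta=2^{-10}$, and let $T=2^{10}r_0$. We first make the game smooth, as in Khot [16]. Draw $T$ independent question pairs $(v_j,u_j)$ and a uniformly random position $j$. The left player receives $(v_1,\dots,v_T)$. The right player receives $j$ and the same tuple with $v_j$ replaced by $u_j$. The new projection applies $\pi_{v_ju_j}$ in position $j$ and the identity elsewhere.

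Value 1 is preserved. The bounds on the repeated games are also preserved, since fixing the random positions and the other questions recovers the original repeated game. Each fiber of a new projection has at most $r_0$ elements. Given the left question, two distinct labels have the same image with probability at most $1/T$. From now on, $v$, $u$ and $\pi_{vu}$ refer to the new game.

Let $N_v$ be the symmetric matrix with zero diagonal and off-diagonal entries

$$
N_v(a,a')=\mathbb P_{u\mid v}\bigl(\pi_{vu}(a)=\pi_{vu}(a')\bigr).
$$

Its entries are at most $1/T$ and its row sums are at most $r_0$. Hence the entries of $N_v^2$ lie in $[0,\zeta]$.

Let $\mathcal H_L$ be the space of families $b=(b_v)$ of vectors indexed by left labels, with inner product $\mathbb E_vb_v^Tb_v'$. Define $\mathcal H_R$ in the same way for the right player. Define $G:\mathcal H_R\to\mathcal H_L$ and $N:\mathcal H_L\to\mathcal H_L$ by

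$$
(Gh)_v(a)=\mathbb E_{u\mid v}\,h_u(\pi_{vu}(a)),\qquad(Nb)_v=N_vb_v .
$$

Give $\mathcal H_R\oplus\mathcal H_L$ the squared norm $\frac12(\|h\|^2+\|b\|^2)$, and set $\Lambda(h,b)=Gh-Nb$. Then

$$
\Lambda\Lambda^*=2(GG^*+N^2).
$$

We take $\mathbb R^n=(\mathcal H_R\oplus\mathcal H_L)^{\otimes k}$. The index $v$ in the lemma is a $k$-tuple of independent left questions, and $B_vx=(\Lambda^{\otimes k}x)_v$.

Suppose the formula is satisfiable. Let $h_u$ and $b_v$ be the coordinate vectors of the answers in a strategy that always wins. Then $Gh=b+Nb$, so $\Lambda(h,b)=b$. The point $\bar x=(h,b)^{\otimes k}$ satisfies (i).

Suppose the formula is unsatisfiable, and fix $x$. Choose $b_v=\pm e_{a(v)}$ so that

$$
\mathbb E_v\|B_vx\|_\infty=\langle b,\Lambda^{\otimes k}x\rangle\le\|x\|\,\bigl\langle b,(\Lambda\Lambda^*)^{\otimes k}b\bigr\rangle^{1/2}.
$$

Expand $(GG^*+N^2)^{\otimes k}$ into $2^k$ terms, indexed by the set $S$ of positions at which $GG^*$ is used. The value at $b$ of the quadratic form of the term $S$ is at most

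$$
\mathbb E\Bigl[\prod_{j\in S}\mathbf 1\bigl\{\pi_{v_ju_j}(a(v)_j)=\pi_{v_j'u_j}(a(v')_j)\bigr\}\prod_{j\notin S}N_{v_j}^2\bigl(a(v)_j,a(v')_j\bigr)\Bigr].
$$

Here $v_j$ and $v_j'$ are independent given $u_j$ for $j\in S$, and $v_j=v_j'$ for $j\notin S$.

The second product is at most $\zeta^{k-|S|}$. Once the questions outside $S$ are fixed, the expectation of the first product is the winning probability of a strategy for the $|S|$-fold repeated game. In this strategy the left player answers according to $a(v)$, and the right player samples $v'$ and projects $a(v')$. So this expectation is at most $\zeta^{|S|}$. Altogether,

$$
\bigl\langle b,(\Lambda\Lambda^*)^{\otimes k}b\bigr\rangle\le2^k\cdot2^k\cdot\zeta^k=16^{-2k}.\qquad\square
$$

### 6.2 Proof of Theorem 4

We test the vectors $B_vx$ at $k$ scales. A coordinate vector scores at every scale, while a vector with small coordinates scores at only a few.

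For $j=0,\dots,k$, let $q_j=4^{-j}$. Let $\omega^j\in\{0,\pm1\}^r$ have 4-wise independent coordinates, each taking the values $1$ and $-1$ with probability $q_j/2$ apiece. A sample space of size $2^{O(k)}$ suffices. Take the smallest binary field with at least $\max\{r,2\cdot4^k\}$ elements, evaluate a random polynomial of degree at most three at $r$ distinct points, and map field elements to $\{0,\pm1\}$ in the required proportions.

For $b\in\mathbb R^r$ and $j\ge1$, put

$$
\psi_j(b)=q_j^{-1}\,\mathbb E\bigl(b^T\omega^j-\tfrac12\bigr)_+ .
$$

Then $\psi_j(e_a)=1/4$ for every $a$. For general $b$, let $\mu=\|b\|_2$ and $g=b^T\omega^j$. We have

$$
\mathbb Eg^2=q_j\mu^2,\qquad\mathbb Eg^4\le3q_j^2\mu^4+q_j\mu^2\|b\|_\infty^2 .
$$

Also $(g-\frac12)_+\le\min\{|g|,g^4\}$, since $g^4-g+\frac12=(g^2-\frac12)^2+(g-\frac12)^2$.

Use the bound $|g|$ when $q_j\mu^2\ge1$, and the bound $g^4$ otherwise. In the second case $\mu<2^k$, so $\mu^2\|b\|_\infty^2\le8^k\|b\|_\infty$. In both cases,

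$$
\psi_j(b)\le3\mu^2\min\{q_j\mu^2,(q_j\mu^2)^{-1/2}\}+8^k\|b\|_\infty .
$$

The numbers $q_j\mu^2$ form a geometric progression with ratio $1/4$, so the minima sum to at most $\frac43+2$. Therefore

$$
\sum_{j=1}^k\psi_j(b)\le10\|b\|_2^2+k8^k\|b\|_\infty,\qquad2^k\psi_k(b)\le3\|b\|_2^4+16^k\|b\|_\infty. \tag{9}
$$

With the data of Lemma 5, define for parts (a)–(c)

$$
f_0(x)=\tfrac12\bigl(\|x\|^2+\mathbb E_v\|B_vx\|_2^2\bigr),\qquad\phi(x)=\sum_{j=1}^k\mathbb E_v\psi_j(B_vx),\qquad\Theta=k/4,
$$

and for part (d)

$$
f_0(x)=\tfrac12\bigl(\|x\|^2+\mathbb E_{v,\omega^0}\bigl((\omega^0)^TB_vx\bigr)^4\bigr),\qquad\phi(x)=2^k\,\mathbb E_v\psi_k(B_vx),\qquad\Theta=2^k/4 .
$$

In either case $\phi(x)=\sum_{i=1}^mg_i(x)_+$ for $m\le\nu^{O(k)}$ explicit rational affine functions $g_i$.

If the formula is satisfiable, then $f_0(\bar x)=1$ and $\phi(\bar x)=\Theta$. If it is not, combine (9) with Lemma 5(ii), the inequality $\|x\|\le\|x\|^2+1$, and $\mathbb E(b^T\omega^0)^4\ge\|b\|_2^4$. In either case this gives

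$$
\phi(x)\le20f_0(x)+1\qquad\forall x\in\mathbb R^n. \tag{10}
$$

Let $M=2\Theta+2\max_i\max_{x\in[0,1]^n}|g_i(x)|$, and consider the instance

$$
\begin{aligned}
\text{minimize}\quad&f_0(x)+s_0\\
\text{subject to}\quad&s_0+s_1+\dots+s_m\ge\Theta,\qquad0\le s_0\le\Theta,\qquad x\in[0,1]^n,\\
&0\le s_i\le M\chi_i,\qquad s_i\le g_i(x)+M(1-\chi_i),\qquad\chi_i\in\{0,1\}\qquad(i=1,\dots,m).
\end{aligned}
$$

It is feasible, with $s_0=\Theta$ and all other variables zero. The point $x=0$, $s_0=0$, $\chi=e/2$, $s_1=\dots=s_m=\Theta$ shows that $z_R=0$.

*Case 1 The formula is satisfiable.* Take $x=\bar x$, $s_0=0$ and $s_i=g_i(\bar x)_+$, and let $\chi_i=1$ exactly when $g_i(\bar x)>0$. This gives $z_{\rm MINLP}\le1$.

*Case 2 The formula is unsatisfiable.* By (10), the functions $\ell_0=s_0-1/20$ and $\ell_i=g_i/20$ satisfy (2) for this objective. In the resulting hinge formulation, the cut $20y_i\ge s_i$ is valid for both values of $\chi_i$. Every point of the closure therefore satisfies

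$$
t\ge s_0+\frac{s_1+\dots+s_m-1}{20}\ge\frac{\Theta-1}{20}.
$$

Thus $z^\star\ge(\Theta-1)/20$.

Suppose that $\Theta>20\alpha(m)+21$. An algorithm of ratio $\alpha$ then returns $z\le1$ in Case 1 and $z>1$ in Case 2, so it decides 3SAT in time $\nu^{O(k)}$. We have $\ln m\le c_0k\ln\nu$ for an absolute constant $c_0\ge1$, and it remains to choose $k$.

For (a), a large constant $k$ suffices. For (b) and (d), take $k=\lceil(\ln\nu)^{1/\delta}\rceil$. Then $(\ln m)^{1-\delta}=o(k)$, and the running time is quasi-polynomial. For (c), take $k=\lceil\sqrt\nu\rceil$. Then $\ln m/\ln\ln m\le2c_0k$ for large $\nu$, so $c=1/(200c_0)$ works. The running time is $2^{O(\sqrt\nu\ln\nu)}$, contradicting ETH. □

## 7 Conclusion

For rank one cuts from a given list of disjunctions, every convex reformulation of the objective can be matched, to any accuracy, by adding one separable inequality. For a convex quadratic over a polytope, an inequality within a factor $O(\log m)$ of the best can be found in polynomial time, and under ETH this factor cannot be improved by more than $O(\log\log m)$. Sums of squares, the device used in [17], achieve exactly the bound (5). They are within a constant factor of the best formulation when (5) has an optimal solution whose fractional weights stay away from 0 and 1.

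These results do not cover reformulations of the constraints or cuts of higher rank. They are also worst-case statements, and we have not tested whether the time spent on Algorithm 1 would be recovered in a branch-and-cut solver.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
2. Atamtürk, A., Narayanan, V.: Conic mixed-integer rounding cuts. Math. Program. **122**, 1–20 (2010)
3. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. **58**, 295–324 (1993)
4. Bhaskara, A., Charikar, M., Manokaran, R., Vijayaraghavan, A.: On quadratic programming with a ratio objective. arXiv:1101.1710 (2011)
5. Billionnet, A., Elloumi, S., Plateau, M.-C.: Improving the performance of standard solvers for quadratic 0–1 programs by a tight convex reformulation: the QCR method. Discret. Appl. Math. **157**, 1185–1197 (2009)
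6. Bodur, M., Dash, S., Günlük, O.: Cutting planes from extended LP formulations. Math. Program. **161**, 159–192 (2017)
7. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413 (2014)
8. Dash, S., Günlük, O., Vielma, J.P.: Computational experiments with cross and crooked cross cuts. INFORMS J. Comput. **26**, 780–797 (2014)
9. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proceedings of STOC, pp. 624–633 (2014)
10. Frangioni, A., Gentile, C.: SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. Oper. Res. Lett. **35**, 181–185 (2007)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms **12**(1), Article 6 (2016)
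13. Hijazi, H., Bonami, P., Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. **26**, 31–44 (2014)
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
15. Jenčová, A.: Assemblages and steering in general probabilistic theories. arXiv:2202.09109 (2022)
16. Khot, S.: Hardness results for coloring 3-colorable 3-uniform hypergraphs. In: Proceedings of FOCS, pp. 23–32 (2002)
17. Kılınç, M.R., Linderoth, J., Luedtke, J.: Lift-and-project cuts for convex mixed integer nonlinear programs. Math. Program. Comput. **9**, 499–526 (2017)
18. Modaresi, S., Kılınç, M.R., Vielma, J.P.: Split cuts and extended formulations for mixed integer conic quadratic programming. Oper. Res. Lett. **43**, 10–15 (2015)
19. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
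20. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
21. Rietz, R.E.: A proof of the Grothendieck inequality. Israel J. Math. **19**, 271–276 (1974)
22. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
23. Scarf, H.: A min-max solution of an inventory problem. In: Studies in the Mathematical Theory of Inventory and Production, pp. 201–209. Stanford University Press, Stanford (1958)
24. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
25. Stubbs, R., Mehrotra, S.: A branch-and-cut method for 0–1 mixed convex programming. Math. Program. **86**, 515–532 (1999)
26. Tawarmalani, M., Sahinidis, N.V.: A polyhedral branch-and-cut approach to global optimization. Math. Program. **103**, 225–249 (2005)
27. Vielma, J.P., Dunning, I., Huchette, J., Lubin, M.: Extended formulations in mixed integer conic quadratic programming. Math. Program. Comput. **9**, 369–418 (2017)
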